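\documentclass[a4paper,11pt]{article}
\usepackage{amsmath,amsfonts,amssymb,amsthm}
\newcommand{\eps}{\varepsilon}
\newcommand{\cU}{{\cal U}}
\newcommand{\cY}{{\cal Y}}
\newcommand{\cQ}{{\cal Q}}
\newcommand{\cA}{{\cal A}}
\newcommand{\cE}{{\cal E}}
\DeclareMathOperator{\re}{Re}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{hypothesis}[theorem]{Hypothesis}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\begin{document}

\title{\bf\Large Parabolic regulator problems beyond closability:\\ the terminal jump of the optimal cost}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The finite horizon regulator problem for parabolic boundary control systems is usually studied assuming that $P_T^{1/2}L_{0T}$ is closed or closable, where $P_T$ is the final cost operator and $L_{0T}$ maps the control to the final state. We show that closability is not necessary for the existence of optimal controls, and we determine by how much it can fail. It fails exactly when the optimal cost operator has a jump at the final time. We characterize by an integral test the jumps of well posed problems, meaning those with an optimal control for all initial data and all final targets. Whenever $L_{0T}$ is unbounded, there is a well posed problem whose Riccati equation has no solution in the class considered by Acquistapace and Bartaloni. One example is the biharmonic heat equation with Dirichlet control and final cost $\|y(T)\|^2_{H^1(\Omega)'}$. For the one-dimensional heat equation, with $\kappa$ times a logarithmic energy as final cost, we find the exact threshold $\kappa>1/\sqrt2$ for well posedness.
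\end{abstract}

\section*{0\quad Introduction}
Let $H$ and $U$ be complex Hilbert spaces and let $T>0$. Given an initial time $s\in[0,T[\,$, an initial state $x\in H$ and a target $z\in H$, we look for the minimum of
\begin{equation}\label{J}
J_s(u;x,z)=\int_s^T\Big(\|M(r)^{1/2}y(r)\|^2+\|N(r)^{1/2}u(r)\|^2\Big)dr+\|P_T^{1/2}(y(T)-z)\|^2,
\end{equation}
where
\begin{equation}\label{state}
y(t)=U(t,s)x-\int_s^tU(t,r)A(r)G(r)u(r)\,dr .
\end{equation}
Here $U(t,s)$ is the evolution operator of a family $\{A(t)\}$ of generators of analytic semigroups, and $G(t)$ lifts the boundary datum. The weights $M(t)$, $N(t)$, $P_T$ are bounded and non-negative, and $N$ is coercive. The case $z=0$ is the regulator problem, with Riccati equation
\begin{equation}\label{RE}
Q'+A^*Q+QA=-M+QAGN^{-1}G^*A^*Q\quad\text{in }[0,T[\,,\qquad Q(T)=P_T .
\end{equation}
The operator $[-A(t)]^\alpha G(t)$ is only assumed to be bounded for some $\alpha<1/2$, so a square integrable control need not produce a final state in $H$. The map $L_{sT}:u\mapsto y(T)$, for $x=0$, is closed but in general unbounded. The admissible controls are the elements of its domain. The following is known about the choice of $P_T$.
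\begin{description}
\item[(i)] There are operators $P_T$ for which optimal controls fail to exist (Flandoli \cite{F1}; see also \cite[Section 1.7]{LT2}).
\item[(ii)] In the autonomous case, suppose that $P_T^{1/2}L_{0T}$ is closable and extend the cost to the domain of the closure. Then optimal controls exist and \eqref{RE} has a solution (Lasiecka and Triggiani \cite{LT1}, \cite{LT2}). A direct approach to \eqref{RE} is in \cite{F2}, and an extension to systems with singular estimates is in \cite{LTu}.
\item[(iii)] In the nonautonomous case, if $P_T^{1/2}L_{0T}$ is closed, optimal controls exist and the optimal cost operator $P(\cdot)$ is a classical solution of \eqref{RE} (Acquistapace and Terreni \cite{AT1}, \cite{AT2}).
\item[(iv)] Under the assumptions of (iii), Acquistapace and Bartaloni \cite{AB} state that $P(\cdot)$ is the only solution in a class $\cQ$, recalled below, and that $P(t)^{1/2}\widehat y(t)$ is continuous up to $T$ along optimal states $\widehat y$.
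\end{description}
On account of (i), the final data in (iii) are described in \cite{AB} as the largest possible class. However, (i) concerns particular operators $P_T$. It does not tell whether the existence of optimal controls forces closability, and we know of no earlier result on this question.

Our purpose is to show that it does not, and to find out exactly how far closability can be violated. An example is the problem
\begin{equation}\label{bih}
\left\{\begin{array}{l}
y_t+\Delta^2y=0\ \text{ in }\Omega,\qquad y=u,\quad \partial_ny=0\ \text{ on }\partial\Omega,\\[2mm]
\displaystyle J_s=\int_s^T\|u(t)\|^2_{L^2(\partial\Omega)}dt+\|y(T)-z\|^2_{H^1(\Omega)'}
\end{array}\right.
\end{equation}
in a smooth bounded domain. For all $s$ and all $x,z\in L^2(\Omega)$ it has a unique optimal control, with final state in $L^2(\Omega)$. Yet its Riccati equation has no solution in $\cQ$. The final datum is the resolvent of the \emph{Neumann} Laplacian, whereas $P(t)$ converges, as $t\to T^-$, to the resolvent of the \emph{Dirichlet} Laplacian.

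In general the failure of closability is measured by the jump $P_T-\lim_{t\to T^-}P(t)$. Our main result, Theorem \ref{main}, characterizes the jumps of the problems which have an optimal control for all $s$, $x$ and $z$. Nonzero jumps of this kind occur for every system in the setting of \cite{AB} with $L_{0T}$ unbounded. We also show that no condition invariant under $P_T\mapsto\kappa P_T$ can characterize the existence of admissible optimal controls. The class in (iii) is nevertheless optimal in one sense: it is the largest \emph{open} class for which such controls exist.

The method is as follows. We reduce the problem to the equation $y+WP_Ty=f$, where $W$ is an unbounded Gramian. Its solutions may satisfy hidden linear constraints, and the jump is a penalty on the violation of these constraints, which optimal states never pay. The possible constraints turn out to be the subspaces orthogonal to the range of a positive definite symmetric operator with domain $D(W)$. We find them by a polar decomposition.

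Several ideas are borrowed. The splitting of $P_T$ into limit and jump is an instance of the Lebesgue decompositions of Ando \cite{An} and Simon \cite{Si}. The form of our final costs comes from the Birman--Kre\u{\i}n--Vishik extension theory \cite{AS}. Conditions on $K$-functionals, related to our test in rank one, appear in the interpolation of subspaces \cite{IK}. The regularity argument for \eqref{bih} adapts Savar\'e's variational difference quotients \cite{Sa}, with a semigroup in place of translations.

\begin{remark}
From \cite{AB} we use only the setting and the fundamental identity \cite[Lemma 2.1]{AB}. We do not rely on the statements in (iv). Their proof passes, in \cite[Proposition 3.10]{AB}, through the assertion that $P_T^{1/2}L_{sT}$ has a bounded extension, which cannot hold when $P_T=I$ and $L_{sT}$ is unbounded.
\end{remark}

\section{Assumptions and main results}
We write $\Sigma^+(H)$ for the set of bounded non-negative operators on $H$, $R(\cdot)$ for the range, and $v\otimes v=\langle\cdot,v\rangle v$. The letter $c$ denotes positive constants which may change from line to line. Our standing assumption does not involve $P_T\in\Sigma^+(H)$.

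\begin{hypothesis}\label{hyp}
The data $A,G,M,N$ satisfy \cite[Hypotheses 1.1--1.6]{AB}.
\end{hypothesis}

For time-independent data this means that $A$ generates an exponentially stable analytic semigroup, $[-A]^\alpha G$ is bounded for some $\alpha\in\,]0,\frac12[\,$, $M\ge0$ and $N\ge\nu I$ with $\nu>0$. In general, besides the fundamental identity, we need only the following consequences. The weights $M\ge0$ and $N\ge\nu I$ are continuous, and $U(t,s)$, $U(t,s)^*$ are strongly continuous for $s\le t$. The kernel $K(t,r)=-U(t,r)A(r)G(r)\in{\cal L}(U,H)$ satisfies
\begin{equation}\label{K}
\|K(t,r)\|\le c(t-r)^{\alpha-1},\qquad \|A(T)^{-1}K(T,\cdot)\|\in L^2(0,T).
\end{equation}
As in \cite{AB}, we define
$$Lu=L_{0T}u=A(T)\int_0^TA(T)^{-1}K(T,r)u(r)\,dr$$
for all $u\in L^2(0,T;U)$ such that the integral belongs to $D(A(T))$. This operator is closed, and its domain contains every control which is bounded near $T$. Let $\cU_s$ be the space of controls vanishing on $[0,s]$, and let $L_{sT}$ be the restriction of $L$ to $D(L)\cap\cU_s$. In \eqref{J} we take $u\in D(L_{sT})$ and $y(T)=U(T,s)x+Lu$. The optimal cost operator $P(s)\in\Sigma^+(H)$ is given by
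$$\langle P(s)x,x\rangle=\inf\{J_s(u;x,0):u\in D(L_{sT})\}.$$

\begin{definition}
We call $P_T$ \emph{solvable} if $J_s(\cdot\,;x,0)$ has a minimizer in $D(L_{sT})$ for all $s\in[0,T[$ and $x\in H$. We call it \emph{well posed} if the same holds for $J_s(\cdot\,;x,z)$, for all $z\in H$.
\end{definition}

Minimizers are unique by strict convexity. In the well posed case they depend continuously on $(x,z)$, together with their final states (Lemma \ref{equation}).

The class $\cQ$ of \cite{AB} consists of the bounded continuous functions $Q:[0,T[\,\to\Sigma^+(H)$ such that $Q(t)\to P_T$ strongly as $t\to T^-$ and $\|[-A(t)^*]^{1-\alpha}Q(t)\|\le c(T-t)^{\alpha-1}$. Equation \eqref{RE} is understood in its integral form on compact subintervals of $[0,T[\,$, as in \cite[(2.1)]{AB}.

\begin{proposition}\label{jump}
The strong limit $P_*=\lim_{s\to T^-}P(s)$ exists, and the \emph{jump} $Z=P_T-P_*$ is non-negative. We have $Z=0$ if and only if $P_T^{1/2}L$ is closable. If $A$ and $G$ do not depend on time and $Z\neq0$, then \eqref{RE} has no solution in $\cQ$.
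\end{proposition}

Let $|u|^2$ be the integral in \eqref{J} for $s=0$ and $x=0$. This defines an equivalent Hilbert norm on $L^2(0,T;U)$. We denote its scalar product by $(\cdot,\cdot)$ and the corresponding adjoints by $\dagger$. Consider the selfadjoint operators
$$W_s=L_{sT}L_{sT}^\dagger,\qquad W=I+W_0 .$$
For a closed subspace $V\subseteq H$ with orthogonal projection $\Pi_V$, set
$$\Gamma_V(t)=\Pi_V\,t^2W^2(I+t^2W^2)^{-1}\big|_V\,,\qquad t>0.$$
Since $W\ge I$, we have $t^2(1+t^2)^{-1}I\le\Gamma_V(t)\le I$ on $V$.

\begin{theorem}\label{main}
Let $Z\in\Sigma^+(H)$, $Z\ne0$, and $V=\overline{R(Z)}$. Then $Z$ is the jump of some well posed $P_T$ if and only if
\begin{equation}\label{test}
\sup_{v\in V,\ \|v\|=1}\ \int_0^1\langle\Gamma_V(t)^{-1}v,v\rangle\,dt<\infty .
\end{equation}
\end{theorem}

For $Z=v\otimes v$, the spectral theorem turns \eqref{test} into
\begin{equation}\label{test1}
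\int_0^1\frac{dt}{\gamma_v(t)}<\infty,\qquad \gamma_v(t)=\min_{q\in D(W)}\big(\|v-q\|^2+t^2\|Wq\|^2\big).
\end{equation}
The necessity of \eqref{test} uses all targets; we do not determine the jumps of merely solvable operators.

If $L$ is bounded, $P_T^{1/2}L$ is closed for every $P_T$. In all other cases closability is not necessary for well posedness:

\begin{theorem}\label{universal}
If $L$ is unbounded, there is a well posed $P_T$, with a jump of rank one, such that \eqref{RE} has no solution in $\cQ$.
\end{theorem}

In the next two theorems $M=0$ and $N=I$. We denote by $\Delta_N$ and $\Delta_D$ the Neumann and Dirichlet Laplacians.

\begin{theorem}\label{plate}
Let $\Omega\subset\mathbb R^d$ be a bounded $C^\infty$ domain. Consider \eqref{bih} with $H=L^2(\Omega)$ and $U=L^2(\partial\Omega)$, so that $P_T=(I-\Delta_N)^{-1}$. Then:
\begin{description}
\item[(i)] $P_T$ is well posed;
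\item[(ii)] $P_*=(I-\Delta_D)^{-1}$, and \eqref{RE} has no solution in $\cQ$;
\item[(iii)] for $z=0$ the feedback law $\widehat u(t)=G^*A^*P(t)\widehat y(t)$ holds in $[s,T[\,$, but for every $s$ there is an $x$ such that $P(t)^{1/2}\widehat y(t)$ does not converge to $P_T^{1/2}\widehat y(T)$ as $t\to T^-$.
\end{description}
\end{theorem}

\begin{theorem}\label{heat}
Consider $y_t=y_{\xi\xi}$, $y(t,0)=u(t)$, $y(t,1)=0$, with $H=L^2(0,1)$ and $U=\mathbb C$. Let $\kappa>0$ and
$$\Lambda y(\xi)=\frac1\pi\int_0^1\log\frac1{|\xi^2-\eta^2|}\,y(\eta)\,d\eta,\qquad v(\xi)=\log\frac1\xi\,.$$
\begin{description}
\item[(i)] $P_T=\kappa\Lambda$ is well posed if and only if $\kappa>1/\sqrt2$. If $\kappa<1/\sqrt2$ and $z=0$, then for each $s$ the initial states having an optimal control in $D(L_{sT})$ form a closed hyperplane.
\item[(ii)] $\Lambda^{1/2}L$ is closable. If $\kappa>1/\sqrt2$, then $\kappa\Lambda+v\otimes v$ is well posed, with jump $v\otimes v$.
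\item[(iii)] Let $v_\theta(\xi)=\log^\theta(e/\xi)$, $\theta\ge0$. Then $v_\theta\otimes v_\theta$ is the jump of some well posed $P_T$ if and only if $\theta>1/2$.
\end{description}
\end{theorem}

Part (i) does not conflict with \cite{LT1}, where the final state is allowed to leave $H$. Our last result identifies the assumption of \cite{AT1}, \cite{AT2}, \cite{AB}.

\begin{theorem}\label{interior}
Give $\Sigma^+(H)$ the norm topology. The well posed operators and the solvable operators have the same interior, namely the set of those $P_T$ for which $P_T^{1/2}L$ is closed.
\end{theorem}

\section{Auxiliary results}
We first remove the running cost of the state. For $f\in H$ and $w\in D(L_{sT})$, set
$$j_s(w;f)=|w|^2+\|P_T^{1/2}(f+Lw)\|^2 .$$

\begin{lemma}\label{reduction}
{\bf(i)} The control $u^0\in\cU_s$ minimizing the integral in \eqref{J} belongs to $D(L_{sT})$, and
$$J_s(u^0+w;x,z)=\langle P^0(s)x,x\rangle+j_s(w;F_sx-z),$$
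where $P^0(s)\in\Sigma^+(H)$, $\|P^0(s)\|\le c(T-s)$ and $\|F_s-U(T,s)\|\le c(T-s)^\alpha$.\\
{\bf(ii)} $D(W_s)=D(W)$ and $W_s-W$ is bounded. For $q\in D(W)$ we have $L_{sT}^\dagger q\to0$ as $s\to T^-$.
\end{lemma}
This is proved in Appendix \ref{appA}. We now put
$$\cY=\{y\in H:\ P_Ty\in D(W)\}.$$

\begin{lemma}\label{equation}
{\bf(i)} The functional $j_s(\cdot\,;f)$ has a minimizer $w$ if and only if $f=y+W_sP_Ty$ for some $y\in\cY$. In that case $w=-L_{sT}^\dagger P_Ty$, $f+Lw=y$, and the minimum is $\langle P_Ty,f\rangle$.\\
{\bf(ii)} Let $W'\ge0$ be any bounded selfadjoint perturbation of $W$. Then $I+W'P_T:\cY\to H$ is injective. It is onto if and only if $P_T$ is well posed, and then its inverse is bounded.
\end{lemma}
\begin{proof}
(i) Put $y=f+Lw$. The control $w$ is a minimizer if and only if $(w,\varphi)+\langle P_Ty,L\varphi\rangle=0$ for all $\varphi\in D(L_{sT})$, that is, $w=-L_{sT}^\dagger P_Ty$. Such a $w$ lies in $D(L_{sT})$ exactly when $P_Ty\in D(W_s)$. Its cost is $\langle P_Ty,W_sP_Ty+y\rangle$.

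(ii) Let $f=y+W'q$ with $q=P_Ty$. Then
$$\|q\|^2\le\|P_T\|\langle y,q\rangle\le\|P_T\|\langle f,q\rangle,$$
so $\|q\|\le\|P_T\|\,\|f\|$. This gives injectivity. If $I+W'P_T$ is onto, it also gives $\|R'\|\le\|P_T\|$ for $R'=P_T(I+W'P_T)^{-1}$. Hence
$$I+(W'+B)P_T=(I+BR')(I+W'P_T)$$
is onto whenever $\|B\|\,\|P_T\|<1$. Moving along a segment in finitely many such steps, we see that surjectivity does not depend on $W'$. By (i) and Lemma \ref{reduction}, well posedness means surjectivity for $W'=W_s$ and all $s$. Finally, $I+W'P_T$ is closed, so its inverse is bounded.
\end{proof}

Define $R_s\in\Sigma^+(H)$ by $\langle R_sf,f\rangle=\inf j_s(\cdot\,;f)$. These operators increase with $s$ and are dominated by $P_T$, so they have a strong limit. By Lemma \ref{reduction},
\begin{equation}\label{PR}
P(s)=P^0(s)+F_s^*R_sF_s\,,
\end{equation}
and $F_s,F_s^*\to I$ strongly. Therefore $P_*$ exists, and $P_*=\lim R_s\le P_T$.

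\begin{lemma}\label{formula}
If $P_T$ is well posed, then for every $f\in H$
\begin{equation}\label{sup}
\langle P_*f,f\rangle=\sup_{y\in\cY}\big[2\re\langle f,P_Ty\rangle-\langle y,P_Ty\rangle\big],\qquad
\langle Zf,f\rangle=\inf_{y\in\cY}\|P_T^{1/2}(f-y)\|^2 .
\end{equation}
In particular $Z=0$ on $\cY$.
\end{lemma}
\begin{proof}
The two formulas are equivalent. Let $y\in\cY$, $q=P_Ty$ and $w\in D(L_{sT})$. Then
$$j_s(w;f)\ge|w|^2+2\re\langle f+Lw,q\rangle-\langle y,q\rangle\ge2\re\langle f,q\rangle-\langle y,q\rangle-|L_{sT}^\dagger q|^2 .$$
Letting $s\to T^-$ gives ``$\ge$'' in the first formula. For the converse, choose $y$ with $f=y+W_sq$. Then $\langle y,q\rangle\le\langle f,q\rangle$, whence $\langle R_sf,f\rangle=\langle f,q\rangle\le2\langle f,q\rangle-\langle y,q\rangle$.
\end{proof}

Let $D_0$ be the space of bounded controls which vanish near $T$. Note that, by \eqref{K},
\begin{equation}\label{cut}
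\|L(\chi_{[0,s]}u)\|\le c_s|u|\qquad\text{for every }s<T.
\end{equation}

\begin{lemma}\label{noRiccati}
Suppose that $u_n\in D(L)$, $u_n\to0$ and $P_T^{1/2}Lu_n\to h\ne0$. Then $Z\neq0$. If moreover $u_n\in D_0$, then \eqref{RE} has no solution in $\cQ$.
\end{lemma}
\begin{proof}
Since $h\in\overline{R(P_T^{1/2})}$, there is $x$ with $\|P_T^{1/2}x+h\|<\|P_T^{1/2}x\|$. By \eqref{cut},
\begin{equation}\label{drop}
\lim_{s\to T^-}\lim_{n\to\infty}J_s(\chi_{[s,T]}u_n;x,0)=\|P_T^{1/2}x+h\|^2<\langle P_Tx,x\rangle .
\end{equation}
Hence $Z\ne0$. Now let $Q\in\cQ$ solve \eqref{RE}. The fundamental identity \cite[Lemma 2.1]{AB} states that, for $s<t<T$,
\begin{align*}
\langle Q(s)x,x\rangle={}&\langle Q(t)y(t),y(t)\rangle+\int_s^t\big(\|M^{1/2}y\|^2+\|N^{1/2}u\|^2\big)dr\\
&-\int_s^t\|N^{1/2}u-N^{-1/2}G^*A^*Qy\|^2dr .
\end{align*}
For $u\in D_0\cap\cU_s$ the state is continuous at $T$. Dropping the last term and letting $t\to T^-$, we get $\langle Q(s)x,x\rangle\le J_s(u;x,0)$. If $u_n\in D_0$, then \eqref{drop} contradicts $Q(s)x\to P_Tx$.
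\end{proof}

\begin{proof}[Proof of Proposition \ref{jump}]
We have seen that $P_*$ exists, that $Z\ge0$, and that $Z\ne0$ if $P_T^{1/2}L$ is not closable. Suppose that it is closable. Given $f$, choose $s_n\to T$ and $w_n\in D(L_{s_nT})$ with $j_{s_n}(w_n;f)\to\langle P_*f,f\rangle$. The $w_n$ are bounded and their supports shrink, so $w_n\rightharpoonup0$. The closure of a graph is weakly closed, so the bounded sequence $P_T^{1/2}Lw_n$ also tends weakly to $0$. Thus $\langle P_*f,f\rangle\ge\|P_T^{1/2}f\|^2$, and $Z=0$.

For the last assertion, by Lemma \ref{noRiccati} it suffices to show that $D_0$ is a core for $L$ when $A$ and $G$ are constant. Let $u\in D(L)$, extended by $0$ beyond $T$, and put $u_\eps=u(\cdot+\eps)$. Then $u_\eps\to u$ and $Lu_\eps=e^{\eps A}L(\chi_{[\eps,T]}u)\to Lu$. By \eqref{cut}, each $u_\eps$ is a limit of elements of $D_0$ in the graph norm.
\end{proof}

\section{Proof of the main results}
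\subsection{Proof of Theorem \ref{main}}
Let $V\neq\{0\}$ be a closed subspace. Put $C=W^{-1}$ and $E=(I-\Pi_V)C$, and let $E=OX$ be the polar decomposition. Thus $X=(E^*E)^{1/2}=E^*O$, and $O$ is a partial isometry with range $\overline{R(E)}=V^\perp$.

\begin{lemma}\label{key}
The following are equivalent:
\begin{description}
\item[(a)] there is a symmetric operator $S$ with $D(S)=D(W)$, $R(S)\subseteq V^\perp$ and $S\ge cI$ for some $c>0$;
\item[(b)] $C^2\le kX$ for some $k>0$;
\item[(c)] condition \eqref{test} holds.
\end{description}
If they hold, one can take $S=\frac12OW$ in {\bf(a)}.
\end{lemma}
\begin{proof}
(a)$\Rightarrow$(b). By the closed graph theorem $SC$ is bounded. The operator $Y=CSC$ is selfadjoint, and $Y\ge cC^2$. Since $R(S)\subseteq V^\perp$, we have $Y=E^*SC$, and hence $Y=Y^*=(SC)^*E$. It follows that $Y^2\le\|SC\|^2X^2$. The square root is operator monotone, so $cC^2\le Y\le\|SC\|X$.

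(b)$\Rightarrow$(a). Let $S=\frac12OW$ and $q=Ch$. As $Oh\in V^\perp$,
$$2\langle Sq,q\rangle=\langle Oh,Eh\rangle=\langle Xh,h\rangle\ge k^{-1}\|q\|^2 .$$
In particular this form is real, so $S$ is symmetric.

(b)$\Leftrightarrow$(c). Let $\Theta=C|_V:V\to H$. We have $C^2=X^2+\Theta\Theta^*$ and $X^2\le X$. Hence (b) holds if and only if $\Theta\Theta^*\le kX$ for some $k$. This inequality means that $\Theta^*(X+\eps)^{-1}\Theta\le kI$ for all $\eps>0$. By the spectral theorem, it is equivalent to
\begin{equation}\label{int}
\frac2\pi\int_0^\infty\langle\Theta^*(X^2+t^2)^{-1}\Theta v,v\rangle\,dt\le k\|v\|^2\qquad\forall v\in V.
\end{equation}
Now $\Theta^*(C^2+t^2)^{-1}\Theta=I-\Gamma_V(t)$, and therefore
$$(X^2+t^2)(C^2+t^2)^{-1}\Theta=\Theta-\Theta(I-\Gamma_V(t))=\Theta\,\Gamma_V(t).$$
Multiplying by $\Theta^*(X^2+t^2)^{-1}$ on the left and by $\Gamma_V(t)^{-1}$ on the right, we obtain
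$$\Theta^*(X^2+t^2)^{-1}\Theta=\Gamma_V(t)^{-1}-I .$$
This operator lies between $0$ and $t^{-2}I$. So \eqref{int} holds for some $k$ if and only if \eqref{test} does.
\end{proof}

Suppose that $P_T$ is well posed with jump $Z$, and let $V=\overline{R(Z)}$. Define $S=(I+WP_T)^{-1}W$ on $D(W)$. By Lemma \ref{formula}, $R(S)\subseteq\cY\subseteq V^\perp$. If $y=Sp$, then $p=(C+P_T)y$, whence
$$\langle Sp,p\rangle=\langle y,(C+P_T)y\rangle\ge\|C+P_T\|^{-1}\|p\|^2 .$$
Thus (a) holds, and so does \eqref{test}.

Conversely, assume \eqref{test}. Let $S=\frac12OW$, let $S_F$ be its Friedrichs extension, and set
\begin{equation}\label{PT}
P_T=S_F^{-1}+Z .
\end{equation}
Since $ZS=0$, for $q\in D(W)$ we have
$$P_TSq=q,\qquad (I+WP_T)Sq=(I+\tfrac12O)Wq .$$
The last expression ranges over all of $H$. By Lemma \ref{equation}, $P_T$ is well posed, and $\cY=R(S)$ by injectivity. As $D(W)$ is a form core for $S_F$, formula \eqref{sup} gives
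$$\langle P_*f,f\rangle=\sup_{q\in D(W)}\big[2\re\langle f,q\rangle-\langle Sq,q\rangle\big]=\langle S_F^{-1}f,f\rangle .$$
Hence the jump of $P_T$ is $Z$. \qed

\subsection{Proof of Theorem \ref{universal}}
Writing $\langle v,e\rangle=\langle v-q,e\rangle+\langle Wq,Ce\rangle$, we see that
\begin{equation}\label{dual}
|\langle v,e\rangle|^2\le\gamma_v(t)\big(\|e\|^2+t^{-2}\|Ce\|^2\big)\qquad\forall v,e\in H,\quad\forall t>0 .
\end{equation}
The operator $L$ is unbounded on every subspace $D_1$ of finite codimension in $D_0$. Otherwise, $L$ being closed, $D(L)$ would contain $\overline{D_1}+D_0$. This space is closed and dense, so $L$ would be bounded. We can therefore choose inductively $u_n\in D_0$, $n\ge1$, such that $|u_n|\le8^{-n}$ and the vectors $e_n=Lu_n$ are orthonormal. Since $|L^\dagger q|\le\|Wq\|$ on $D(W)$, we have $\|Ce_n\|\le8^{-n}$.

Let $v=\sum_n2^{-n}e_n$. By \eqref{dual}, $2\gamma_v(t)\ge4^{-n}$ for $t\ge8^{-n}$. Hence
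$$\int_0^1\frac{dt}{\gamma_v(t)}\le2\sum_{n\ge1}8^{1-n}4^n<\infty .$$
Thus \eqref{PT}, with $Z=v\otimes v$, defines a well posed operator with jump $Z$.

If $g\perp v$, then $g=OO^*g=S(2CO^*g)$. So $P_Tg=2CO^*g$, and
$$\|P_T^{1/2}g\|^2\le2\|g\|\,\|Cg\| .$$
The vectors $f_n=2^ne_n$ satisfy $\langle f_n,v\rangle=1$. Taking $g=f_{n+1}-f_n$, we find $\|P_T^{1/2}(f_{n+1}-f_n)\|^2\le12\cdot2^{-n}$. Therefore $P_T^{1/2}L(2^nu_n)=P_T^{1/2}f_n$ converges. Its limit has norm at least $1$, because $P_T\ge v\otimes v$. Since $2^nu_n\in D_0$ and $2^nu_n\to0$, Lemma \ref{noRiccati} applies. \qed

\subsection{Proof of Theorem \ref{plate}}
Here $A=-\cA$, where $\cA=\Delta^2$, with domain $H^4(\Omega)\cap H^2_0(\Omega)$, is selfadjoint and positive definite. We have $D(\cA^{1/2})=H^2_0(\Omega)$ and, by interpolation \cite[Chapter 1, Theorem 11.6]{LM}, $D(\cA^{1/4})=H^1_0(\Omega)$. Green's formula gives $G^*\cA p=\partial_n\Delta p$. By the trace theorem, Hypothesis \ref{hyp} holds for $\alpha<1/8$. Put
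$$b_q(\tau)=\partial_n\Delta e^{-\tau\cA}q,\qquad\tau>0.$$
Since $D_0$ is a core for $L$, we have $q\in D(L^\dagger)$ if and only if $b_q\in L^2(0,T;U)$, and then $L^\dagger q=b_q(T-\cdot)$. The space ${\cal V}=H^1_0(\Omega)\cap D(L^\dagger)$ is complete for the scalar product
$$\cE(q,\varphi)=\langle q,\varphi\rangle_{H^1}+(L^\dagger q,L^\dagger\varphi).$$
We write $\cE(q)=\cE(q,q)$. The next lemma shows that the associated variational problem has a second, hidden boundary condition.

\begin{lemma}\label{regularity}
Let $f\in H$, and let $q\in{\cal V}$ satisfy $\cE(q,\varphi)=\langle f,\varphi\rangle$ for all $\varphi\in{\cal V}$. Then $q\in H^2_0(\Omega)$.
\end{lemma}
\begin{proof}
We have $\cE(q)\le\|f\|^2$. For $h>0$ the function $p=p(h)=e^{-h\cA}q$ is smooth in $\overline\Omega$ and belongs to ${\cal V}$. Moreover
$$\cE(p(h))=\|p(h)\|^2_{H^1}+\int_h^{T+h}\|b_q(\tau)\|_U^2\,d\tau$$
tends to $\cE(q)$ as $h\to0^+$. Integration by parts gives
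\begin{align*}
\frac d{dh}\cE(p)&=-2\|\Delta p\|^2_{H^1}+2\re\langle b_q(h),\Delta p\rangle_U-\|b_q(h)\|_U^2+\|b_q(T+h)\|_U^2\\
&\le-2\|\Delta p\|^2_{H^1}+\|\Delta p\|^2_{L^2(\partial\Omega)}+c\|q\|^2 .
\end{align*}
The trace is compact from $H^1(\Omega)$ to $L^2(\partial\Omega)$. By Ehrling's lemma,
$$\|g\|^2_{L^2(\partial\Omega)}\le2\|g\|^2_{H^1}+c\|g\|^2_{H^{-1}}\qquad\forall g\in H^1(\Omega).$$
Also $\|\Delta p\|_{H^{-1}}\le\|p\|_{H^1}\le c\|q\|_{H^1}$. Consequently $\cE(p(h))-\cE(q)\le ch\|f\|^2$, and
\begin{equation}\label{quot}
\begin{split}
\|q-p(h)\|^2_{H^1}\le\cE(q-p(h))&=\cE(p(h))-\cE(q)+2\re\cE(q,q-p(h))\\
&\le ch\|f\|^2+2\re\langle f,q-p(h)\rangle .
\end{split}
\end{equation}
Let $0<\eps\le\frac12$ and $m_\eps(\lambda)=\min(\lambda,1/\eps)$. For $\lambda$ in the spectrum of $\cA$ we have, uniformly in $\eps$,
$$c^{-1}m_\eps(\lambda)^{1/2}\le\int_\eps^1(1-e^{-h\lambda})^2\frac{dh}{h^{3/2}}\le\int_\eps^1(1-e^{-h\lambda})\frac{dh}{h^{3/2}}\le c\,m_\eps(\lambda)^{1/2}.$$
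For the lower bound, integrate over $[1/m_\eps,2/m_\eps]$ if $m_\eps\ge2$, and over $[\frac12,1]$ otherwise. We now integrate \eqref{quot} against $h^{-3/2}dh$ over $[\eps,1]$. Using $D(\cA^{1/4})=H^1_0(\Omega)$ and $m_\eps(\lambda)\le\lambda$, we get
$$\|m_\eps(\cA)^{1/2}q\|^2\le c\|f\|^2+c\|f\|\,\|m_\eps(\cA)^{1/2}q\| .$$
Letting $\eps\to0^+$ yields $q\in D(\cA^{1/2})$.
\end{proof}

(i) Given $f$, the Riesz theorem provides $q$ as in the lemma. Put $y=q-\Delta q\in H$. Since $\partial_nq=0$, we have $P_Ty=q$. Moreover
$$(L^\dagger q,L^\dagger\varphi)=\langle f-y,\varphi\rangle\qquad\forall\varphi\in{\cal V}.$$
This extends to all $\varphi\in D(L^\dagger)$, because $e^{-h\cA}\varphi\in{\cal V}$ tends to $\varphi$ in the graph norm of $L^\dagger$, by continuity of translations in $L^2$. As $L$ is closed, $q\in D(W_0)$ and $y+W_0P_Ty=f$. By Lemma \ref{equation}, $P_T$ is well posed.

(ii) By injectivity, the above argument also gives the second inclusion in
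$$(I-\Delta)C_c^\infty(\Omega)\subseteq\cY\subseteq(I-\Delta)H^2_0(\Omega).$$
The first one holds because $b_q$ is bounded for $q\in D(\cA)$. So \eqref{sup} becomes
$$\langle P_*f,f\rangle=\sup_{q\in H^1_0(\Omega)}\big[2\re\langle f,q\rangle-\|q\|^2_{H^1}\big]=\langle(I-\Delta_D)^{-1}f,f\rangle .$$
Thus $Z\ne0$, and Proposition \ref{jump} applies.

(iii) Since $M=0$, we have $u^0=0$, $P^0=0$ and $F_t=U(T,t)$. Let $q=P_T\widehat y(T)$. Lemma \ref{equation} gives $\widehat u=-L_{sT}^\dagger q$ and $R_t=P_T(I+W_tP_T)^{-1}$, while the state equation gives $U(T,t)\widehat y(t)=\widehat y(T)+W_tq$. By \eqref{PR},
$$P(t)\widehat y(t)=U(T,t)^*q .$$
This proves the feedback law. It also shows that $P(t)\widehat y(t)\to q$, and $q=P_*\widehat y(T)$ since $\widehat y(T)\in\cY$.

Fix $s$ and suppose that $P(t)^{1/2}\widehat y(t)\to P_T^{1/2}\widehat y(T)$ for every $x$. Let $D=P_T^{1/2}-P_*^{1/2}$. Since $P(t)^{1/2}\to P_*^{1/2}$ strongly and $P_*$ is injective, we deduce $D\widehat y(T)=0$. The final states $(I+W_sP_T)^{-1}U(T,s)x$ are dense in $\cY$, so $D=0$ on $\cY$. The operator $Z=P_T^{1/2}D+DP_*^{1/2}$ also vanishes on $\cY$. Hence $D=0$ on $P_*^{1/2}\cY$, which contains the dense set $(I-\Delta_D)^{1/2}C_c^\infty(\Omega)$. This contradicts $Z\neq0$. \qed

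\subsection{Proof of Theorem \ref{heat}}
Hypothesis \ref{hyp} holds for $\alpha<1/4$. The operator $\Lambda$ is non-negative, by the classical expansion in Chebyshev polynomials
$$-\log|\xi^2-\eta^2|=\log4+2\sum_{n\ge1}n^{-1}T_{2n}(\xi)T_{2n}(\eta).$$

\begin{lemma}\label{kernel}
{\bf(i)} A function $q\in H^1(0,1)$ belongs to $D(W)$ if and only if $q(0)=0$. For such $q$ we have $\|Wq\|\le c\|q'\|$, and $W_0q$ is given by a non-negative integral kernel which differs by a bounded function from
$$w_0(\xi,\eta)=\frac4\pi\,\frac{\xi\eta}{(\xi^2+\eta^2)^2}\,.$$
{\bf(ii)} For $P_T=\kappa\Lambda$ we have $\cY=v^\perp$. On this hyperplane $W_0\Lambda$ differs by a compact operator from
$${\cal M}y(\xi)=\frac4{\pi^2}\int_0^1\frac{\xi\log(\eta/\xi)}{\xi^2+\eta^2}\,y(\eta)\,d\eta .$$
\end{lemma}
This is proved in Appendix \ref{appB}. We also use Kre\u{\i}n's theorem \cite{Kr}. It states that, if $m\in L^1(\mathbb R)$ and $a(\omega)=1+\int_{\mathbb R}m(r)e^{i\omega r}dr$ has no real zeros, then $g\mapsto g+\int_0^\infty m(\cdot-\rho)g(\rho)\,d\rho$ is Fredholm in $L^2(0,\infty)$, with index equal to minus the winding number of $a$.

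(i) The unitary map $y\mapsto e^{-r/2}y(e^{-r})$ brings $I+\kappa{\cal M}$ to this form, with
$$m(r)=\frac{4\kappa}{\pi^2}\,\frac{re^{r/2}}{1+e^{2r}}\,.$$
Differentiating $\int_0^\infty t^{\beta-1}(1+t^2)^{-1}dt=\pi/(2\sin\frac{\pi\beta}2)$ at $\beta=\frac12+i\omega$, we find
$$a(\omega)=1-\frac{\kappa\zeta}{1-\zeta^2}=\frac{(\zeta-\zeta_+)(\zeta-\zeta_-)}{(\zeta-1)(\zeta+1)}\,,\qquad
\zeta=\cos\Big(\frac\pi4+\frac{i\pi\omega}2\Big),\quad \zeta_\pm=\frac{-\kappa\pm\sqrt{\kappa^2+4}}2\,.$$
As $\omega$ increases, $\zeta$ descends a branch of a hyperbola with vertex $1/\sqrt2$, from the direction $e^{i\pi/4}$ to the direction $e^{-i\pi/4}$. For real $\sigma$, the argument of $\zeta-\sigma$ varies by $-\pi/2$ if $\sigma<1/\sqrt2$, and by $3\pi/2$ if $\sigma>1/\sqrt2$. Now $\zeta_-<0$, while $\zeta_+$ decreases with $\kappa$ and equals $1/\sqrt2$ for $\kappa=1/\sqrt2$. So the winding number is $0$ for $\kappa<1/\sqrt2$ and $-1$ for $\kappa>1/\sqrt2$.

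Restriction to a hyperplane lowers the index by one. Hence the injective operator $I+\kappa W_0\Lambda:v^\perp\to H$ is invertible for $\kappa>1/\sqrt2$, and its range is a closed hyperplane for $\kappa<1/\sqrt2$. Invertibility is an open condition, so it also fails for $\kappa=1/\sqrt2$. The same holds with $W_s$ in place of $W_0$, as $(W_s-W_0)\Lambda$ is compact. Since $F_s=e^{(T-s)A}$ has dense range, (i) follows from Lemma \ref{equation}.

(ii) Let $\kappa>1/\sqrt2$, $\mu\in\{0,1\}$ and $P_T=\kappa\Lambda+\mu\,v\otimes v$. By (i), $I+W_0P_T$ maps $v^\perp$ onto $H$. So $P_T$ is well posed and $\cY=v^\perp$. The functions $g_n=n(1+\log n)^{-1}\chi_{[0,1/n]}$ satisfy
$$\langle g_n,v\rangle=1,\qquad\langle\Lambda g_n,g_n\rangle=O(1/\log n).$$
Taking $y=f-\langle f,v\rangle g_n$ in \eqref{sup}, we get $\langle Zf,f\rangle\le\mu|\langle f,v\rangle|^2$. The opposite inequality follows from \eqref{sup} and $\cY=v^\perp$. Thus $Z=\mu\,v\otimes v$. For $\mu=0$, Proposition \ref{jump} gives closability.

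(iii) Let $t>0$ be small. In \eqref{test1} take the continuous function $q$ which equals $v_\theta$ on $[t,1]$ and is linear on $[0,t]$, with $q(0)=0$. Lemma \ref{kernel}(i) gives $\gamma_{v_\theta}(t)\le ct\,v_\theta(t)^2$.

For the lower bound, fix $\psi\in C_c^\infty(]1,2[)$ with $\psi\ge0$, $\psi\ne0$, and put $e=W[\psi(\cdot/t)]$. By the same lemma, $e\ge0$, $e\ge c/t$ on $[t,2t]$, and $\|e\|^2+t^{-2}\|Ce\|^2\le c/t$. Then \eqref{dual} yields $\gamma_{v_\theta}(t)\ge ct\,v_\theta(2t)^2$. So $\gamma_{v_\theta}(t)$ is comparable to $t\log^{2\theta}(1/t)$, and \eqref{test1} holds if and only if $\theta>1/2$. \qed

\subsection{Proof of Theorem \ref{interior}}
Put $[u]^2=|u|^2+\|P_T^{1/2}Lu\|^2$. Since $L$ is closed, the open mapping theorem shows that $P_T^{1/2}L$ is closed if and only if
\begin{equation}\label{closed}
\|Lu\|^2\le k[u]^2\qquad\forall u\in D(L)
\end{equation}
for some $k$. Such an inequality survives perturbations of $P_T$ of norm less than $1/k$. It also implies well posedness, because minimizing $j_s$ amounts to projecting onto the graph of $P_T^{1/2}L_{sT}$, which is then closed.

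Conversely, suppose that $P_T+v\otimes v$ is solvable whenever $\|v\|<\eps$, and that \eqref{closed} fails. By uniform boundedness, the vectors $v$ for which $u\mapsto\langle Lu,v\rangle$ is $[\,\cdot\,]$-bounded form a proper subspace ${\cal D}$ of $H$. Fix $s$, $x$, and $v\notin{\cal D}$ with $\|v\|<\eps$. There are controls $u_n$ with $[u_n]\to0$ and $\langle Lu_n,v\rangle\to1$. By \eqref{cut} we may take them in $D(L_{sT})$.

Let $u\in D(L_{sT})$ have final state $y(T)$. The cost of $u-\langle y(T),v\rangle u_n$ for $P_T+v\otimes v$ tends to $J_s(u;x,0)$, the cost of $u$ for $P_T$. So the optimal pair $(\widehat u,\widehat y)$ for $P_T+v\otimes v$ satisfies
$$J_s(\widehat u;x,0)+|\langle\widehat y(T),v\rangle|^2\le\inf J_s(\cdot\,;x,0).$$
It is therefore the optimal pair for $P_T$, which does not depend on $v$, and $\widehat y(T)\perp v$. These vectors $v$ span $H$, so $\widehat y(T)=0$. By Lemma \ref{equation}(i), $F_sx=0$. As $s$ and $x$ are arbitrary, this contradicts $F_s\to I$. \qed

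\section*{Appendix}
\appendix
\section{Proof of Lemma \ref{reduction}}\label{appA}
Fix exponents $2=p_0<p_1<\dots<p_k=\infty$ with $1/p_i-1/p_{i+1}\le\alpha/2$. By Young's inequality, convolution with $|t|^{\alpha-1}$ on $]0,T[$ is bounded from $L^{p_i}$ to $L^{p_{i+1}}$, and from each $L^p$ to itself. Suppose that a control $u$, with state $y$, is stationary for the integral part of the cost under variations in $\cU_s$. Then
$$N(r)u(r)=-\int_r^TK(t,r)^*M(t)y(t)\,dt\qquad\text{a.e. in }]s,T[\,,$$
and hence
\begin{equation}\label{euler}
\|u\|_{L^p(\sigma,T;U)}\le c\|y\|_{L^p(\sigma,T;H)},\qquad s\le\sigma<T,\quad2\le p\le\infty .
\end{equation}

(i) Let $\langle P^0(s)x,x\rangle$ be the minimum of the integral in \eqref{J}. Comparison with the zero control gives $\|P^0(s)\|\le c(T-s)$ and $\|u^0\|_{L^2}\le c\|x\|$. Using \eqref{state} and \eqref{euler} alternately $k$ times, we get $\|u^0\|_{L^\infty}\le c\|x\|$, with $c$ independent of $s$. So $u^0\in D(L_{sT})$, and the linear map $F_sx=U(T,s)x+Lu^0$ satisfies the stated estimate by \eqref{K}. The formula for $J_s$ holds because the cross term in the integral vanishes at $u^0$.

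(ii) Let $u$ be orthogonal to $\cU_s$ for $(\cdot,\cdot)$, and let $y$ be its state with $y(0)=0$. Then \eqref{euler} holds. Choose $s=\sigma_0<\dots<\sigma_k<T$. Splitting the integral in \eqref{state} at $\sigma_i$, we get
$$\|y\|_{L^{p_{i+1}}(\sigma_{i+1},T;H)}\le c\|u\|_{L^{p_i}(\sigma_i,T;U)}+c_s|u| .$$
After $k$ steps, $\|u\|_{L^\infty(\sigma_k,T;U)}\le c_s|u|$. Therefore $\cU_s^\perp\subseteq D(L)$, and $B_s=L|_{\cU_s^\perp}$ is bounded. In the decomposition $\cU_s\oplus\cU_s^\perp$ we have
$$D(L)=D(L_{sT})\oplus\cU_s^\perp,\qquad L^\dagger q=L_{sT}^\dagger q\oplus B_s^\dagger q,\qquad W_0=W_s+B_sB_s^\dagger .$$
In particular $L_{sT}^\dagger q$ is the orthogonal projection of $L^\dagger q$ onto $\cU_s$. It tends to $0$ because the spaces $\cU_s$ decrease to $\{0\}$. \qed

\section{Proof of Lemma \ref{kernel}}\label{appB}
(i) By the method of images, $K(T,T-\tau)$ is the function
$$k(\tau,\xi)=\sum_{n\in\mathbb Z}k_0(\tau,\xi+2n),\qquad k_0(\tau,\xi)=\frac{\xi\,e^{-\xi^2/(4\tau)}}{2\sqrt\pi\,\tau^{3/2}}\,.$$
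On $]0,T]\times[0,1]$ we have $k\ge0$, $k_0\le c/\tau$ and $|k-k_0|\le ce^{-1/(8\tau)}$. Since $\int_0^\infty k_0(\tau,\xi)k_0(\tau,\eta)\,d\tau=w_0(\xi,\eta)$, the non-negative kernel
$$w(\xi,\eta)=\int_0^Tk(\tau,\xi)k(\tau,\eta)\,d\tau$$
differs from $w_0$ by a bounded function. Moreover $\|k(\tau,\cdot)\|_{H^{-1}}\le c\tau^{-1/4}$. So for $u\in L^2(0,T)$ the integral $\int_0^Tk(\tau,\xi)u(T-\tau)\,d\tau$ converges in $H^{-1}(0,1)$, and also locally uniformly for $\xi>0$. Thus $u\in D(L)$ if and only if this function of $\xi$ is in $L^2(0,1)$, and in that case it equals $Lu$.

If $q\in H^1(0,1)$, then $|q(\xi)-q(0)|\le\|q'\|\sqrt\xi$, whence
$$\int_0^1k(\tau,\xi)q(\xi)\,d\xi=\frac{q(0)}{\sqrt{\pi\tau}}+O(\tau^{-1/4}).$$
As $D_0$ is a core for $L$, it follows that $q\in D(L^\dagger)$ if and only if $q(0)=0$. In that case, by Fubini's theorem, the control $L^\dagger q$ produces the function $\int_0^1w(\xi,\eta)q(\eta)\,d\eta$. Integration by parts gives
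$$\int_0^1w_0(\xi,\eta)q(\eta)\,d\eta=\frac2\pi\left[\int_0^1\frac{\xi\,q'(\eta)}{\xi^2+\eta^2}\,d\eta-\frac{\xi\,q(1)}{\xi^2+1}\right].$$
By Hilbert's inequality this has $L^2$ norm at most $c\|q'\|$, which proves (i).

(ii) The derivative of $\Lambda y$ is, up to sign, the Hilbert transform of the even extension of $y$. So $\Lambda y\in H^1(0,1)$. Also $\Lambda y(0)=\frac2\pi\langle y,v\rangle$, and therefore $\cY=v^\perp$ by (i). For $a,b>0$, integration by parts gives
$$\int_0^\infty\frac{\log|\sigma-b|}{(a+\sigma)^2}\,d\sigma=\frac{\log b}a+\frac{\log(a/b)}{a+b}\,.$$
Taking $a=\xi^2$, $b=\eta^2$ and $\sigma=\rho^2$, we obtain
$$\frac1\pi\int_0^\infty w_0(\xi,\rho)\log\frac1{|\rho^2-\eta^2|}\,d\rho=\frac4{\pi^2}\left[\frac{v(\eta)}\xi+\frac{\xi\log(\eta/\xi)}{\xi^2+\eta^2}\right].$$
Restricting the integral to $\rho<1$ and replacing $w_0$ by $w$ changes it by a bounded function of $(\xi,\eta)\in\,]0,1[^2$, hence by a Hilbert--Schmidt kernel. The term $v(\eta)/\xi$ annihilates $v^\perp$, and the remaining term is the kernel of ${\cal M}$. \qed

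\end{document}
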